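# Time-permutation tests of marginal homogeneity: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel is marginally homogeneous when its cross-sectional distribution is the same in every period. Bugni, Bunting, and Ren (2024) test this hypothesis by permuting the $T$ periods within each of $n$ independent units. Their main theorem says that, as $n\to\infty$, the test based on a Cramér-von Mises statistic is valid for $T=2$, can overreject for $T>2$, and is exact for every $T$ after studentization. We give a short proof that uses only textbook limit theorems. Given the data, the permuted contrasts are independent, bounded, and centered, so one central limit theorem yields both validity claims. The same argument covers the asymptotic and bootstrap critical values. We prove overrejection by exchanging two periods. This needs no numerical evaluation and applies to every $T>2$, every grid, and every significance level.

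*Keywords and phrases*: Marginal homogeneity, panel data, permutation tests, studentization, bootstrap.

*JEL classification*: C12, C23.

## 1 Introduction

This paper revisits a testing problem for a panel $\{\{X_{i,t}\}_{t=1}^T\}_{i=1}^n$. The units are independent and identically distributed (i.i.d.), and the dependence within a unit is unrestricted. With $F_t$ denoting the cumulative distribution function (CDF) of $X_{i,t}$, the hypothesis of *marginal homogeneity* is
$$F_1=F_2=\dots=F_T. \tag{1.1}$$

Bugni, Bunting, and Ren (2024), henceforth BBR, motivate (1.1) with dynamic games, difference-in-differences designs, and stock returns. Their main result, Theorem 3.3, concerns critical values obtained by permuting periods within units. It has three parts: the non-studentized test is asymptotically valid when $T=2$, it is invalid when $T>2$, and the studentized test is asymptotically exact for all $T$. We give a simpler proof of all three.

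The only earlier proof we know of is BBR's. It encodes each permutation as a matrix acting on first differences and derives cancellation and commutation identities for these matrices. It then verifies the condition of Hoeffding (1952), a joint limit theorem for two independent random permutations. Three lemmas on randomization distributions from Chung and Romano (2016), and a separate analysis of the permuted covariance estimator, complete the validity claims. Invalidity is shown by evaluating quantiles numerically, for $T=3$, one grid point, and three significance levels.

We need none of these steps. For validity, we hold the data fixed. A difference between two randomly chosen periods has mean zero, and different units are permuted independently. The permuted statistic is therefore covered by the same lemma as the original statistic. So is the bootstrap statistic, for which BBR invoke empirical process theory. For invalidity, we perturb an i.i.d. sequence in a direction that changes sign when the first two periods are exchanged. The limiting critical value does not move, while the limiting rejection probability has a positive derivative. This gives a counterexample for every $T>2$, grid, and level.

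The tools we use are classical. Treating a within-block permutation statistic as a sum of independent vectors goes back to Friedman (1937) and Cochran (1950). For sign changes, which correspond to $T=2$, conditioning on the data is a standard argument; see Ritzwoller, Romano, and Shaikh (2024, Section 3.2). Liu and Zhong (2026) use a conditional central limit theorem and a variance bound, as we do, for a studentized quadratic form in switchback experiments. That studentization repairs permutation tests is known from Janssen (1997) and Chung and Romano (2013), and for paired data from Konietschke and Pauly (2014). For the validity claims, our contribution is to show that this elementary route suffices.

Regarding invalidity, Berger and Gold (1973) showed that Cochran's test, which uses a different statistic, can overreject for three proportions with unequal correlations. Our perturbed density is of the type in Bahadur (1961), and we use the familiar antisymmetry identity for exchangeable pairs (Stein, 1986). We have not seen the particular perturbation, or the conclusion for all $T>2$ and all levels, elsewhere.

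Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The appendix contains all proofs. Theorems 2.1 and 3.1–3.3 carry the same numbers as in BBR.

## 2 The hypothesis testing problem

Let $X_i=(X_{i,1},\dots,X_{i,T})\in\mathbb R^T$. Limits are taken as $n\to\infty$ with $T\ge2$ fixed. We state BBR's sampling assumption in the form used in their text and proofs.

**Assumption 1.** The vectors $X_1,X_2,\dots$ are i.i.d. with distribution $P$.

The null hypothesis $H_0$ is (1.1). Every test below rejects when a statistic strictly exceeds the $(1-\alpha)$-quantile of a reference distribution. The $(1-\alpha)$-quantile of a CDF $H$ is $\inf\{x:H(x)\ge1-\alpha\}$.

### 2.1 Test statistics

Fix a grid of real numbers $u_1<\dots<u_K$, and put $u_0=-\infty$ and $d=(T-1)K$. For $x\in\mathbb R^T$, let $v(x)\in\mathbb R^d$ have coordinates
$$v_{t,k}(x)=1(x_t\le u_k)-1(x_{t+1}\le u_k),\qquad 1\le t<T,\quad 1\le k\le K.$$
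Write $V_i=v(X_i)$ and $\bar V=n^{-1}\sum_iV_i$. Define the pooled frequencies
$$\hat p_k=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T1(u_{k-1}<X_{i,t}\le u_k),\qquad p_k=E[\hat p_k].$$
Let $\hat M$ and $M$ be the $d\times d$ diagonal matrices with entries $\sqrt{\hat p_k}$ and $\sqrt{p_k}$, respectively, at coordinate $(t,k)$. Set
$$\hat Z=\hat M\frac1{\sqrt n}\sum_{i=1}^nV_i,\qquad \hat C=\frac1n\sum_{i=1}^nV_iV_i'-\bar V\bar V',\qquad \hat\Sigma_Z=\hat M\hat C\hat M. \tag{2.1}$$
BBR's *non-studentized* and *studentized* Cramér-von Mises statistics are
$$S_n=\hat Z'\hat Z\qquad\text{and}\qquad\bar S_n=\hat Z'\hat\Sigma_Z^-\hat Z,$$
where the superscript $-$ denotes the generalized inverse.

### 2.2 Asymptotic distribution under the null hypothesis

Let $\Sigma_Z=M\operatorname{var}(V_1)M$. As in BBR, the next condition is needed only for the studentized statistic.

**Assumption 2.** The matrix $\Sigma_Z$ is nonsingular.

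For a positive semi-definite matrix $\Omega$, let $Q(\Omega)$ be distributed as $\xi'\xi$ with $\xi\sim N(0,\Omega)$. Equivalently, it is distributed as $\zeta'\Omega\zeta$, or as $\sum_j\lambda_j\zeta_j^2$, where $\zeta\sim N(0,I_d)$ and the $\lambda_j$ are the eigenvalues of $\Omega$. In particular, $Q(I_d)\sim\chi^2_d$.

**Theorem 2.1.** Suppose that Assumption 1 and $H_0$ hold.

(a) $S_n\overset d\to Q(\Sigma_Z)$. If $\Sigma_Z=0$, then $S_n=0$ almost surely.

(b) If Assumption 2 also holds, then $\bar S_n\overset d\to\chi^2_d$.

## 3 Critical values and validity of inference

Throughout, $\alpha\in(0,1)$ is arbitrary.

### 3.1 Asymptotic approximation

The test $\phi_n^A(\alpha)$ refers $S_n$ to the distribution of $Q(\hat\Sigma_Z)$, with $\hat\Sigma_Z$ held fixed. The test $\bar\phi_n^A(\alpha)$ refers $\bar S_n$ to $\chi^2_d$.

**Theorem 3.1.** Suppose that Assumption 1 and $H_0$ hold.

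(a) $E_P[\phi^A_n(\alpha)]$ converges to $\alpha$ if $\Sigma_Z\ne0$, and equals zero otherwise.

(b) If Assumption 2 also holds, then $E_P[\bar\phi^A_n(\alpha)]\to\alpha$.

### 3.2 Bootstrap

Draw $X_1^*,\dots,X_n^*$ with replacement from $X_1,\dots,X_n$, and let
$$\hat Z^*=\hat M\frac1{\sqrt n}\sum_{i=1}^n\big(v(X_i^*)-\bar V\big),\qquad S_n^*=(\hat Z^*)'\hat Z^*,\qquad\bar S_n^*=(\hat Z^*)'\hat\Sigma_Z^-\hat Z^*.$$
The tests $\phi_n^B(\alpha)$ and $\bar\phi_n^B(\alpha)$ refer $S_n$ and $\bar S_n$ to the conditional distributions of $S_n^*$ and $\bar S_n^*$, respectively, given the data.

**Theorem 3.2.** Suppose that Assumption 1 and $H_0$ hold.

(a) $E_P[\phi^B_n(\alpha)]$ converges to $\alpha$ if $\Sigma_Z\ne0$, and equals zero otherwise.

(b) If Assumption 2 also holds, then $E_P[\bar\phi^B_n(\alpha)]\to\alpha$.

### 3.3 Permutations

For a permutation $\sigma$ of $\{1,\dots,T\}$, write $x^\sigma=(x_{\sigma(1)},\dots,x_{\sigma(T)})$. Let $\pi_1,\dots,\pi_n$ be uniform random permutations, independent of each other and of the data. Let $S_n^\pi$ and $\bar S_n^\pi$ be the two statistics recomputed from $X_1^{\pi_1},\dots,X_n^{\pi_n}$, including the weights and the covariance estimator. The tests $\phi_n^\pi(\alpha)$ and $\bar\phi_n^\pi(\alpha)$ refer $S_n$ and $\bar S_n$ to the conditional distributions of $S_n^\pi$ and $\bar S_n^\pi$, respectively, given the data.

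The following is the main theorem. Part (b) is stated in a stronger form than in BBR.

**Theorem 3.3.** Consider distributions satisfying Assumption 1 and $H_0$.

(a) If $T=2$, then $E_P[\phi^\pi_n(\alpha)]$ converges to $\alpha$ if $\Sigma_Z\ne0$, and equals zero otherwise.

(b) For every $T>2$, every grid, and every $\alpha\in(0,1)$, some such distribution $P$ has $\lim_{n\to\infty}E_P[\phi_n^\pi(\alpha)]>\alpha$. It can be chosen to satisfy Assumption 2.

(c) For every $T\ge2$, Assumption 2 implies $E_P[\bar\phi^\pi_n(\alpha)]\to\alpha$.

To see why the theorem holds, define
$$w(x)=\frac1{T!}\sum_\sigma v(x^\sigma)v(x^\sigma)'\qquad\text{and}\qquad\Gamma=M\,E[w(X_1)]\,M. \tag{3.1}$$
The permuted statistics obey the limits in Theorem 2.1 with $\Gamma$ in place of $\Sigma_Z$. For $T=2$, a permutation can only change the sign of $v(x)$, so $\Gamma=\Sigma_Z$. For $T>2$, one can move $\Sigma_Z$ while keeping $\Gamma$ fixed. After studentization, neither matrix appears in the limit.

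**Remark 3.1.** BBR's Theorem 3.4 adds that both tests have level $\alpha$ for every $n$ when the periods are exchangeable. This is the classical argument of Hoeffding (1952). The permutation critical value $c_n$ is unchanged by permuting periods within units, so exchangeability gives $\Pr(S_n>c_n)=\Pr(S_n^\pi>c_n)$. The latter is at most $\alpha$ by the definition of a quantile. The same applies to $\bar S_n$. ∎

## 4 Conclusions

The sample, bootstrap, and permutation statistics of BBR are all quadratic forms in sums of independent, bounded, centered vectors. One lemma therefore proves all the asymptotic validity results. The failure of the non-studentized permutation test comes from a single asymmetry: when $T>2$, the second period enters two consecutive differences, while the first enters only one. Our argument shows that overrejection is possible at every level, but it does not measure its size. BBR's numerical example and simulations show that it can be substantial.

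## Appendix A Proofs

The proofs use two elementary auxiliary results, Lemmas A.1 and A.2, which are stated and proved at the end. We write $c(\Omega)$ for the $(1-\alpha)$-quantile of $Q(\Omega)$. By the strong law of large numbers, almost surely,
$$\hat M\to M,\qquad\hat C\to\operatorname{var}(V_1),\qquad\frac1n\sum_{i=1}^nw(X_i)\to E[w(X_1)]. \tag{A.1}$$
To *fix the data* means to fix a realization of $X_1,X_2,\dots$ along which (A.1) holds.

**Proof of Theorem 2.1.** Under $H_0$ we have $E[V_i]=0$. Both limits follow from Lemma A.1 with $W_{n,i}=V_i$ and $M_n=\hat M$.

If $\Sigma_Z=0$, then $p_kE[v_{t,k}(X_1)^2]=0$ for all $(t,k)$. So either $\hat p_k=0$ almost surely, or $v_{t,k}(X_i)=0$ almost surely for all $i$. In both cases, coordinate $(t,k)$ of $\hat Z$ vanishes. ∎

All critical values are nonnegative, so the non-studentized tests reject with probability zero when $\Sigma_Z=0$. In proving Theorems 3.1–3.3, we may therefore assume $\Sigma_Z\ne0$.

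**Proof of Theorem 3.1.** Fix the data. Then $\zeta'\hat\Sigma_Z\zeta\to\zeta'\Sigma_Z\zeta$ for every $\zeta$, so $Q(\hat\Sigma_Z)\overset d\to Q(\Sigma_Z)$. Part (a) follows from Theorem 2.1(a) and Lemma A.2. Part (b) is immediate from Theorem 2.1(b). ∎

**Proof of Theorem 3.2.** Fix the data. The vectors $W_{n,i}=v(X_i^*)-\bar V$ are independent, uniformly bounded, and centered, with covariance $\hat C$. Lemma A.1 gives $\hat Z^*\overset d\to N(0,\Sigma_Z)$ and $S_n^*\overset d\to Q(\Sigma_Z)$. Under Assumption 2, $\hat\Sigma_Z^-\to\Sigma_Z^{-1}$, so $\bar S_n^*\overset d\to\chi^2_d$. Both parts now follow from Theorem 2.1 and Lemma A.2. ∎

**Proof of Theorem 3.3.** Fix the data, and let $W_{n,i}=v(X_i^{\pi_i})$. These vectors are independent and uniformly bounded. They are centered, because $\pi_i(t)$ and $\pi_i(t+1)$ have the same distribution. Their covariance matrices are $w(X_i)$. The matrix $\hat M$ pools all periods, so permuting does not change it. By (A.1) and Lemma A.1, for almost every realization of the data,
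$$S_n^\pi\overset d\to Q(\Gamma),\qquad\text{and}\qquad\bar S_n^\pi\overset d\to\chi^2_d\ \text{ if $\Gamma$ is nonsingular}. \tag{A.2}$$

Every summand of $w$ in (3.1) is positive semi-definite. Keeping only the identity permutation and using $E[V_1]=0$ gives
$$\Gamma\succeq\Sigma_Z/T!. \tag{A.3}$$
In particular $\Gamma\ne0$. Theorem 2.1(a), (A.2), and Lemma A.2 then yield
$$E_P[\phi_n^\pi(\alpha)]\to\Pr\big(Q(\Sigma_Z)>c(\Gamma)\big). \tag{A.4}$$

*Part (a).* If $T=2$, then $v(x^\sigma)=\pm v(x)$. Hence $\Gamma=\Sigma_Z$, and the limit in (A.4) is $\alpha$.

*Part (b).* We construct distributions $P_\varepsilon$ for which the limit in (A.4) equals $\alpha$ at $\varepsilon=0$ and has a positive derivative there. In this part we drop the unit index and write $X=(X_1,\dots,X_T)$ for one unit.

*Step 1. Notation.* Let $F$ be any CDF that gives positive mass to each of the $K+1$ intervals $(-\infty,u_1],(u_1,u_2],\dots,(u_K,\infty)$. Under $P_0$, let $X_1,\dots,X_T$ be i.i.d. with CDF $F$. The vector $J_t=(1(X_t\le u_k)-F(u_k))_{k\le K}$ takes $K+1$ affinely independent values with positive probability, so its covariance matrix $\Lambda$ is nonsingular. Put $Y_t=\Lambda^{-1/2}J_t$, and stack these blocks in $Y\in\mathbb R^{TK}$. Under $P_0$ the blocks are independent and centered, with identity covariance.

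For any distribution whose marginals all equal $F$, we have $Mv(X)=LY$, where $L$ is the surjective linear map
$$Ly=\big(B(y_t-y_{t+1})\big)_{t<T},\qquad B=\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_K})\,\Lambda^{1/2}.$$
Let $A=B'B$, which is positive definite, and define
$$q(y)=|Ly|^2=\sum_{t=1}^{T-1}(y_t-y_{t+1})'A(y_t-y_{t+1}),\qquad g(y)=(y_1-y_2)'A\Big(2y_3+\sum_{t=3}^Ty_t\Big).$$
Let $\tau$ exchange the blocks $y_1$ and $y_2$. This affects only the $t=2$ term of $q$, so $q(y)-q(\tau y)=(y_1-y_2)'A(2y_3-y_1-y_2)$. Therefore
$$g(\tau y)=-g(y)\qquad\text{and}\qquad g(y)=q(y)-q(\tau y)+(y_1-y_2)'A\sum_{t=1}^Ty_t. \tag{A.5}$$
By its definition, $g$ contains only products of distinct blocks. Thus $g(y)=\sum_{s<t}y_s'G_{st}y_t=\tfrac12y'Gy$ for a symmetric matrix $G$ with zero diagonal blocks.

*Step 2. Perturb $P_0$ without changing $\Gamma$.* Since $Y$ is bounded, for small $|\varepsilon|$ we can define a positive measure by
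$$dP_\varepsilon=\big(1+\varepsilon g(Y)\big)\,dP_0.$$
Under $P_0$, each term $Y_s'G_{st}Y_t$ has conditional mean zero given any single period. So $P_\varepsilon$ is a probability distribution with all marginals equal to $F$, and it satisfies $H_0$.

By independence, $E_0[(Y_s'G_{st}Y_t)Y_aY_b']$ vanishes unless $\{a,b\}=\{s,t\}$. For $(a,b)=(s,t)$ it equals $E_0[Y_sY_s']\,G_{st}\,E_0[Y_tY_t']=G_{st}$. Hence $E_\varepsilon[YY']=I+\varepsilon G$, and under $P_\varepsilon$,
$$\Sigma_Z=L(I+\varepsilon G)L'.$$
Since $L$ is surjective, Assumption 2 holds for small $|\varepsilon|$.

Exchanging the first two periods preserves $P_0$ and $w(X)$, and it reverses the sign of $g(Y)$. Thus $E_0[w(X)g(Y)]=0$, and $\Gamma$ does not depend on $\varepsilon$. Since $P_0$ is exchangeable, $\Gamma=M\,E_0[v(X)v(X)']\,M=LL'$.

Put $c=c(LL')>0$, and let $\varphi_\varepsilon$ be the density of $N(0,I+\varepsilon G)$. By (A.4), the limiting rejection probability under $P_\varepsilon$ is
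$$r(\varepsilon)=\int1(q(y)>c)\,\varphi_\varepsilon(y)\,dy,\qquad\text{with }r(0)=\alpha.$$

*Step 3. Show that $r'(0)>0$.* At $\varepsilon=0$,
$$\partial_\varepsilon\log\varphi_\varepsilon(y)=\tfrac12(y'Gy-\operatorname{tr}G)=g(y).$$
For $\varepsilon$ near zero, $|\partial_\varepsilon\varphi_\varepsilon(y)|$ is bounded by a constant times $(1+|y|^2)e^{-|y|^2/4}$, so we may differentiate under the integral. With $\xi\sim N(0,I_{TK})$, $R=q(\xi)$, and $\tilde R=q(\tau\xi)$,
$$
\begin{aligned}
r'(0)&=E[g(\xi)\,1(R>c)]\\
&\overset{(1)}=E[(R-\tilde R)\,1(R>c)]\\
&\overset{(2)}=E[(R-\tilde R)\,1(R>c\ge\tilde R)]\overset{(3)}>0.
\end{aligned}
$$
Equality (1) uses (A.5): the sum $\sum_t\xi_t$ is centered and independent of the differences $(\xi_t-\xi_{t+1})_{t<T}$, which determine both $\xi_1-\xi_2$ and $R$. Equality (2) holds because $(R,\tilde R)$ and $(\tilde R,R)$ have the same distribution, so the event $\{R>c,\ \tilde R>c\}$ contributes zero.

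For (3), take $y$ with $y_2$ as its only nonzero block. Since $T>2$, we have $q(y)=2y_2'Ay_2=2q(\tau y)$. Scaling $y$ so that $q(\tau y)=2c/3$ shows that the open set $\{y:q(y)>c>q(\tau y)\}$ is nonempty. It therefore has positive Gaussian probability.

It follows that $r(\varepsilon)>\alpha$ for all sufficiently small $\varepsilon>0$, which proves (b).

*Part (c).* By Assumption 2 and (A.3), $\Gamma$ is nonsingular. By Theorem 2.1(b) and (A.2), both $\bar S_n$ and its permutation distribution converge to $\chi^2_d$. Lemma A.2 with $\Omega_1=\Omega_2=I_d$ completes the proof. ∎

**Lemma A.1.** For each $n$, let $W_{n,1},\dots,W_{n,n}$ be independent centered random vectors in $\mathbb R^d$. Suppose that $|W_{n,i}|\le b$ for a constant $b$, and that $n^{-1}\sum_iE[W_{n,i}W_{n,i}']\to C$. Let $M_n\overset p\to M$ be diagonal matrices, with $M$ nonrandom, and put $\Omega=MCM$. Define $Z_n$ and $\Omega_n$ as $\hat Z$ and $\hat\Sigma_Z$ in (2.1), with $(W_{n,i},M_n)$ in place of $(V_i,\hat M)$. Then
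$$Z_n\overset d\to N(0,\Omega)\qquad\text{and}\qquad Z_n'Z_n\overset d\to Q(\Omega).$$
If $\Omega$ is nonsingular, then also $Z_n'\Omega_n^-Z_n\overset d\to\chi^2_d$.

**Proof.** We use the Lindeberg-Feller theorem (van der Vaart, 1998, Proposition 2.27). It states that row-wise independent centered vectors $U_{n,i}$ satisfy $\sum_iU_{n,i}\overset d\to N(0,C)$, for a possibly singular $C$, provided that
$$\sum_i\operatorname{var}(U_{n,i})\to C\qquad\text{and}\qquad\sum_iE\big[|U_{n,i}|^2\,1(|U_{n,i}|>\delta)\big]\to0\ \text{ for all }\delta>0.$$
For $U_{n,i}=W_{n,i}/\sqrt n$, the first condition is assumed, and the second sum is zero once $n>b^2/\delta^2$. Slutsky's lemma then gives $Z_n\overset d\to N(0,\Omega)$.

The entries of $n^{-1}\sum_iW_{n,i}$ and $n^{-1}\sum_iW_{n,i}W_{n,i}'$ have variance $O(1/n)$, so $\Omega_n\overset p\to\Omega$ by Chebyshev's inequality. The remaining claims follow from the continuous mapping theorem, since the generalized inverse is the ordinary inverse near a nonsingular matrix. ∎

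**Lemma A.2.** Let $\Omega_1$ and $\Omega_2$ be nonzero positive semi-definite matrices. Suppose that $R_n\overset d\to Q(\Omega_1)$. Let $c_n$ be the $(1-\alpha)$-quantile of a random CDF $H_n$ that almost surely converges weakly to the CDF $H$ of $Q(\Omega_2)$. Then
$$\Pr(R_n>c_n)\to\Pr\big(Q(\Omega_1)>c(\Omega_2)\big).$$
The limit equals $\alpha$ if $\Omega_1=\Omega_2$.

**Proof.** For $\Omega\ne0$, the variable $Q(\Omega)=\sum_j\lambda_j\zeta_j^2$ has a density that is positive on $(0,\infty)$. So $c=c(\Omega_2)$ is positive, $H(c)=1-\alpha$, and $H(c-\delta)<1-\alpha<H(c+\delta)$ for every $\delta>0$. Almost surely, the same two inequalities hold for $H_n$ when $n$ is large, which forces $|c_n-c|\le\delta$. Thus $c_n\to c$ almost surely, and $R_n-c_n\overset d\to Q(\Omega_1)-c$ by Slutsky's lemma. This limit has no atom at zero, and the result follows. ∎
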